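# A Shorter Analysis of Randomised Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by moving from a policy to an improving one for as long as it can. Taraviya and Kalyanakrishnan [2019] studied the variant that draws the improving policy uniformly at random. They proved that on $n$-state, $k$-action MDPs it visits at most $8k^{n/2}H_k^{(n-1)/2}$ policies with probability $1-e^{-\Omega(k^{n/2})}$, where $H_k=\sum_{i=1}^k 1/i$.

We give a self-contained proof from two short lemmas. The first compares two policies at a single state. The second sums over all runs at once, using the fact that a run is determined by the set of policies it visits. The argument also yields a stronger bound: $O(H_k^n)$ iterations, with an exponential tail. It applies equally to the randomised form of Howard's PI, for which it gives $O((1+H_{k-1})^n)$.

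## 1 Introduction

A Markov Decision Problem (MDP) [Puterman, 1994] models an agent that moves through a set of states $S$ by choosing actions from a set $A$. Action $a$ takes the agent from $s$ to $s'$ with probability $P(s,a,s')$, and this transition pays $R(s,a,s')$. A *policy* is a map $\pi:S\to A$. Its *value* $V^\pi(s)$ is the expected sum of rewards collected from $s$ onwards, the reward at time $t$ being weighted by $\gamma^t$ for a fixed $\gamma\in[0,1)$. The planning problem is to find a policy with the largest possible value at every state.

Policy Iteration (PI) [Howard, 1960] solves this problem by local search. We are concerned with bounds on its number of iterations that depend only on $|S|$ and $|A|$. Our purpose is to give a simpler proof of the bounds of Taraviya and Kalyanakrishnan [2019] for two randomised variants.

Section 2 defines the algorithms, and Section 3 reviews earlier analyses. All the proofs for MDPs are in Section 4. We conclude in Section 5.

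## 2 Policy Iteration

We use the setting of Taraviya and Kalyanakrishnan [2019], including their rule for breaking ties. Let $S=\{1,\dots,n\}$ and $A=\{0,\dots,k-1\}$, with $n\ge1$ and $k\ge2$, and let $\Pi$ be the set of policies. The *gain* of action $a$ at state $s$ under $\pi$, often written $Q^\pi(s,a)-V^\pi(s)$, is

$$g^\pi(s,a)=\sum_{s'}P(s,a,s')\big(R(s,a,s')+\gamma V^\pi(s')\big)-V^\pi(s).$$

The Bellman equations for $V^\pi$ say that $g^\pi(s,\pi(s))=0$. We need no other fact about MDPs.

Action $a$ is *improving* at $s$ if $g^\pi(s,a)>0$, or if $g^\pi(s,a)=0$ and $a<\pi(s)$. Let $T^\pi(s)$ be the set of such actions, and note that $\pi(s)\notin T^\pi(s)$. The *choices* at $s$ are

$$C^\pi(s)=T^\pi(s)\cup\{\pi(s)\}.$$

The set $I(\pi)$ of *improving policies* consists of all $\sigma\ne\pi$ such that $\sigma(s)\in C^\pi(s)$ for every $s$. PI stops at $\pi$ if $I(\pi)$ is empty, and otherwise moves to a member of $I(\pi)$. We consider two ways of selecting that member.

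- **RPI-UIP** draws it uniformly from $I(\pi)$.
- **Randomised Howard's PI** switches every state $s$ with $T^\pi(s)\neq\emptyset$ to an action drawn uniformly and independently from $T^\pi(s)$.

Throughout, the MDP and the initial policy are arbitrary but fixed, and $N$ is the number of policies visited, counting the first and the last.

## 3 Related Work and Contributions

**Randomised PI.** Mansour and Singh [1999] analysed a variant that switches a random subset of the improvable states. They divided policies into those with few improvements, which are rare, and those with many, from which a random step skips many policies. Taraviya and Kalyanakrishnan [2019] applied this scheme to RPI-UIP. Their main theorem states that, with probability $1-e^{-\Omega(k^{n/2})}$,

$$N\le B,\qquad\text{where } B=8k^{n/2}H_k^{(n-1)/2}.$$

For $k=2$, Hansen *et al.* [2014] had already obtained an expected bound of $O(n^5(3/2)^n)$, so the growth rate $H_2=3/2$ in that case is due to them. We quote this bound from Goenka *et al.* [2022], and make no claim about how its proof relates to ours.

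**Howard's PI.** With arbitrary selection of improving actions, Howard's PI takes $O(k^n/n)$ iterations [Mansour and Singh, 1999]. With random selection, Taraviya and Kalyanakrishnan [2019] show that $N\le2^{n/2}B$, again with probability $1-e^{-\Omega(k^{n/2})}$. An expected bound of $(2+\ln(k-1))^n$ is known for a different variant, which switches one state at a time [Kalyanakrishnan *et al.*, 2016].

**Structure of the policy space.** Taraviya and Kalyanakrishnan [2019] prove that a policy is determined by its numbers of improving actions at the $n$ states. The corresponding fact for unique sink orientations appears in Szabó and Welzl [2001] for cubes and in Gärtner *et al.* [2008] for grids. We also use this fact, and prove it afresh.

**Our contributions.** We simplify both halves of Taraviya and Kalyanakrishnan's proof.

(1) Its structural half applies the Policy Improvement Theorem, and a reversed form of that theorem, to auxiliary policies. We use one comparison of gains (Lemma 1), which gives both the structural fact and the progress of PI.

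(2) Its probabilistic half sets a threshold, counts the policies below it by induction, and estimates the number of policies skipped from those above it. It then defines good steps and typical runs, applies a concentration inequality, and tunes the threshold. We replace all these steps by the expansion of a product (Lemma 3) and a sum that factorises over the states. Doing so also lowers both bounds from $(O(\sqrt{k\log k}))^n$ to $(O(\log k))^n$.

Two devices in our proof are standard: examining the state at which a difference of values is largest, as in contraction arguments for dynamic programming [Puterman, 1994], and deriving a tail bound from an exponential moment.

## 4 Upper Bounds

Order the policies totally by writing $\sigma>\pi$ if the vector

$$\big(V^\sigma(1),\dots,V^\sigma(n),-\sigma(1),\dots,-\sigma(n)\big)$$

is lexicographically larger than the corresponding vector for $\pi$.

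**Lemma 1.** *If $\sigma>\pi$, then $C^\sigma(s)\subseteq T^\pi(s)$ for some state $s$.*

*Proof.* Let $D=V^\sigma-V^\pi$. Suppose first that $D$ has a positive entry, and let $s$ maximise $D$. For every action $a$,

$$g^\pi(s,a)-g^\sigma(s,a)=D(s)-\gamma\sum_{s'}P(s,a,s')D(s')\ge(1-\gamma)D(s)>0.$$

Each $a\in C^\sigma(s)$ has $g^\sigma(s,a)\ge0$. Hence $g^\pi(s,a)>0$, and $a\in T^\pi(s)$.

Otherwise, $\sigma>\pi$ forces $D=0$ and $\sigma(s)<\pi(s)$ for some $s$. The two policies then have the same gains. Each $a\in C^\sigma(s)$ either has positive gain, or has zero gain and satisfies $a\le\sigma(s)<\pi(s)$. Again $a\in T^\pi(s)$. □

**Corollary 2.** *(a) Every step of PI moves upwards in the order. (b) Distinct policies $\pi$ have distinct vectors $(|C^\pi(s)|)_{s\in S}\in\{1,\dots,k\}^n$.*

*Proof.* Let $\sigma>\pi$, and take $s$ from Lemma 1. Then $\pi(s)\notin C^\sigma(s)$, so PI cannot step from $\sigma$ down to $\pi$. Also, $|C^\sigma(s)|\le|T^\pi(s)|<|C^\pi(s)|$. □

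By (a), PI terminates. Its last policy has no improving action, so by the first case in the proof of Lemma 1, no policy has a larger value at any state. The last policy is therefore optimal.

**Lemma 3.** *Consider a variant of PI that, at each non-terminal policy $\pi$, draws the next policy uniformly from a fixed set of $d(\pi)$ improving policies. Put $d(\pi)=1$ if $\pi$ is terminal. If $\sum_{\pi\in\Pi}1/d(\pi)\le\lambda$, then*

$$\mathbb E[N]\le e\lambda\qquad\text{and}\qquad\Pr[N\ge t]\le\exp(e\lambda-t)\quad\text{for all }t.$$

*Proof.* By Corollary 2(a), a set $X\subseteq\Pi$ can be visited in only one order. Hence the probability that $X$ is exactly the set of visited policies is either $0$ or $\prod_{\pi\in X}1/d(\pi)$. Summing over $X$ and using $1+x\le e^x$,

$$\mathbb E\big[e^N\big]\;\le\;\sum_{X\subseteq\Pi}\;\prod_{\pi\in X}\frac{e}{d(\pi)}\;=\;\prod_{\pi\in\Pi}\Big(1+\frac e{d(\pi)}\Big)\;\le\;\exp(e\lambda).$$

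The two claims follow by Jensen's and Markov's inequalities, respectively. □

### 4.1 RPI-UIP

**Theorem 4.** *RPI-UIP satisfies $\mathbb E[N]\le2eH_k^n$ and $\Pr[N\ge t]\le\exp(2eH_k^n-t)$ for all $t$. In particular, it visits at most $B=8k^{n/2}H_k^{(n-1)/2}$ policies with probability at least $1-e^{-B/11}=1-e^{-\Omega(k^{n/2})}$.*

*Proof.* Here $d(\pi)=\max\{1,\prod_s|C^\pi(s)|-1\}\ge\frac12\prod_s|C^\pi(s)|$. By Corollary 2(b),

$$\sum_{\pi\in\Pi}\frac1{d(\pi)}\le\sum_{c\in\{1,\dots,k\}^n}\frac2{c_1\cdots c_n}=2H_k^n,$$

and Lemma 3 gives the first sentence.

It remains to substitute $t=B$. We have $H_k\le k$, and by Cauchy–Schwarz, $H_k\le(k\sum_{i\ge1}i^{-2})^{1/2}\le\frac43\sqrt k$. Thus

$$B=8\sqrt k\,(kH_k)^{(n-1)/2}\ge6H_k^n,$$

and so $2eH_k^n-B\le(e/3-1)B\le-B/11$. □

### 4.2 Howard's Policy Iteration

**Theorem 5.** *Let $G=1+H_{k-1}$. Randomised Howard's PI satisfies $\mathbb E[N]\le eG^n$ and $\Pr[N\ge t]\le\exp(eG^n-t)$ for all $t$. In particular, it visits at most $B'=2^{n/2}B$ policies with probability at least $1-e^{-B'/11}=1-e^{-\Omega(k^{n/2})}$.*

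*Proof.* Now $d(\pi)=\prod_s\max\{1,|C^\pi(s)|-1\}$. By Corollary 2(b),

$$\sum_{\pi\in\Pi}\frac1{d(\pi)}\le\Big(\sum_{c=1}^k\frac1{\max\{1,c-1\}}\Big)^n=G^n,$$

and Lemma 3 gives the first sentence.

Since $G\le k$ and $G\le2H_k\le\frac83\sqrt k$, we have $G^2\le 2kH_k$ and

$$3G^n\le8\sqrt k\,(2kH_k)^{(n-1)/2}\le B'.$$

Hence $eG^n-B'\le(e/3-1)B'\le-B'/11$. □

## 5 Conclusion

The running time of both variants is controlled by a single quantity: the sum, over all policies, of the reciprocal of the number of available moves. Bounding this sum recovers the two bounds of Taraviya and Kalyanakrishnan [2019], with their constants and for all $n\ge1$ and $k\ge2$, and improves both.

Like theirs, our bounds carry over to acyclic unique sink orientations of the $n$-cube, because they depend on the MDP only through Corollary 2. In such an orientation, distinct vertices of a face have distinct sets of outgoing directions within that face [Szabó and Welzl, 2001]. This gives part (b). It also makes each vertex the only source of the face spanned by its outgoing edges. By acyclicity, the whole face is reachable from that vertex, which gives part (a) for any topological order.

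We do not know whether our bounds are close to tight for large $n$. Subexponential bounds hold for other randomised improvement algorithms [Zwick, 2026], and it would be interesting to know whether RPI-UIP also admits one.

## References

[Gärtner *et al.*, 2008] Bernd Gärtner, Walter D. Morris Jr., and Leo Rüst. Unique sink orientations of grids. *Algorithmica*, 51(2):200–235, 2008.

[Goenka *et al.*, 2022] Ritesh Goenka, Eashan Gupta, Sushil Khyalia, Pratyush Agarwal, Mulinti Shaik Wajid, and Shivaram Kalyanakrishnan. Upper bounds for all and max-gain policy iteration algorithms on deterministic MDPs. arXiv:2211.15602, 2022.

[Hansen *et al.*, 2014] Thomas Dueholm Hansen, Mike Paterson, and Uri Zwick. Improved upper bounds for Random-Edge and Random-Jump on abstract cubes. In *Proceedings of SODA 2014*. SIAM, 2014.

[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

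[Kalyanakrishnan *et al.*, 2016] Shivaram Kalyanakrishnan, Neeldhara Misra, and Aditya Gopalan. Randomised procedures for initialising and switching actions in policy iteration. In *Proceedings of AAAI 2016*. AAAI Press, 2016.

[Mansour and Singh, 1999] Yishay Mansour and Satinder Singh. On the complexity of policy iteration. In *Proceedings of UAI 1999*, pages 401–408. Morgan Kaufmann, 1999.

[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Szabó and Welzl, 2001] Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proceedings of FOCS 2001*, pages 547–555. IEEE, 2001.

[Taraviya and Kalyanakrishnan, 2019] Meet Taraviya and Shivaram Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proceedings of UAI 2019*, PMLR 115:519–529. The statements and proof discussed here are those of the manuscript version.

[Zwick, 2026] Uri Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
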